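\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\def\qed{\hfill\ensuremath{\square}}

\title{\LARGE \bf A Polynomial Time Approximation Scheme for Offline Turret Defense with Finite Range and Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the offline perimeter defense problem of Bajaj, Bopardikar, Von Moll, Torng and Casbeer. A turret with a finite range and a positive service time turns within an interval of headings and must capture as many of $N$ radially moving intruders as possible. An optimal polynomial time algorithm was known when the range equals the radius of the perimeter, and constant factor guarantees were known otherwise. For every fixed $\epsilon>0$, we give a deterministic polynomial time algorithm that captures at least $1-\epsilon$ times the optimal number of intruders, for all values of the parameters. It needs no extra speed, range or time. The result extends to the Travelling Repairperson Problem with Time Windows on a line with any fixed number of equally fast vehicles and arbitrary positive service times, provided that the window lengths, and the ratios of reward to service time, each vary by at most a fixed factor. We also show that the single turret problem is strongly NP-hard, so it has no exact polynomial time algorithm and no fully polynomial scheme unless $\mathrm{P}=\mathrm{NP}$.
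\end{abstract}

\section{Introduction}
This work asks how well a turret can plan its defense against a known set of intruders. The turret sits at the apex of a cone and the intruders approach it radially. Turning takes time, each capture takes time, and an intruder can be captured only after it comes into range and before it crosses the perimeter.

Perimeter defense has been studied through differential games \cite{shishika} and through competitive analysis \cite{conical}. The present model is due to Bajaj et al.\ \cite{source}. They identified its offline version with a Travelling Repairperson Problem with Time Windows (TRP-TW) on a line. They solved it exactly when the range equals the radius of the perimeter, in which case each intruder has a single possible capture time. For larger ranges they adapted a $2$-approximation of Nagamochi and Ohnishi \cite{nagamochi}, whose running time has an exponent that grows with the number of services fitting in a window.

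With unrestricted windows, deciding whether all requests on a line can be served is strongly NP-complete \cite{tsitsiklis}. For equal windows and no service times, Bar-Yehuda, Even and Shahar \cite{baryehuda} obtained the ratio $4+\epsilon$. Frederickson and Wittman \cite{fw} lowered it to $3$, even on trees, and showed how to accommodate service times. Other approximation results on the line relax the windows or the speed limit \cite{gao}. Approximation schemes with service times are known for minimizing the makespan in the absence of deadlines \cite{karuno,augustine}.

These works do not give a near-optimal plan that respects every window. The difficulty comes from combining finite range with service times. An optimal turret may alternate between intruders that have just entered its range and intruders that are about to breach, so its schedule cannot be shifted in either direction. It may also pass an intruder many times, and the pass on which it stops affects the timing of later captures. A dynamic program that advances in time would have to remember which intruders it has already captured.

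Our main contribution is a polynomial time approximation scheme for the offline problem in every parameter regime (Theorem~\ref{thm:main}). It also covers a fixed number of identical turrets at the apex, and intruders whose window lengths and rewards per unit of service time vary by a fixed factor. The proof has two parts. First, after giving up a small fraction of the captures, we rearrange the others so that, in a suitable hierarchy of angular sectors, each sector is served in a bounded number of uninterrupted runs. Second, we move all capture times into a set of polynomial size. A dynamic program over sectors then finds a solution that is at least as good. The exponent of the running time is very large, so the result concerns what is possible in polynomial time and is not a practical controller. As a complement, Theorem~\ref{thm:hard} shows that some loss is unavoidable unless $\mathrm{P}=\mathrm{NP}$.

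We build on several earlier ideas. Windows are split along fixed periods in \cite{fw,chekuri}. The excess of a path comes from \cite{blum}, and giving up a few requests to recover excess is used in \cite{chen}. Our notion of sparsity is inspired by \cite{bartal}. We also use the shifting technique \cite{hochbaum}, doubling as in linear search \cite{beck}, and a coloring theorem from \cite{asinowski}, which is the only external result needed for the scheme. A polynomial list of candidate times appears, for directed metrics, in \cite{directed}.

The rest of the paper has five sections. Section~\ref{sec:problem} describes the model. Section~\ref{sec:structure} proves the rearrangement theorem, and Section~\ref{sec:algorithm} presents and analyzes the algorithm. Section~\ref{sec:limit} proves hardness, and Section~\ref{sec:conc} lists open questions.

\section{Problem Formulation}\label{sec:problem}
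We recall the model of \cite{source} and then state a more general problem, which is the one that we solve.

\subsection{Model}
The environment is a cone of unit radius and half-angle $\theta$, with a perimeter at radius $\rho<1$. The turret has range $r\in[\rho,1]$, maximum angular speed $\omega$ and service time $\Delta>0$. Its heading stays in $[-\theta,\theta]$ and, as in the offline analysis of \cite{source}, does not wrap around. Intruder $j$ starts at polar coordinates $(z_j,\theta_j)$ and moves inward with speed $v$. To capture it, the turret must hold the heading $\theta_j$ during an interval $[s_j,s_j+\Delta]$ devoted to $j$ alone. At the end of this interval, the intruder's radius must lie in $[\rho,r]$.

Dividing angles by $\omega$ turns the turret into a vehicle of unit speed on a line. Intruder $j$ then has position $x_j=\theta_j/\omega$, and its \emph{start time} $s_j$ must lie in the \emph{window}
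\[
[a_j,b_j]=\Big[\frac{z_j-r}{v}-\Delta,\ \frac{z_j-\rho}{v}-\Delta\Big].
\]
We allow $a_j<0$, although the turret starts at time $0$. All windows then have length $(r-\rho)/v$.

\subsection{Problem statements}
\textbf{Problem Statement I (P1):} \textit{Given the initial heading of the turret and the locations of $N$ intruders, capture as many intruders as possible.}

In the general problem, $M$ turrets of unit speed start at time $0$ from given positions on the line. Intruder $j$ has a position $x_j$, a window $[a_j,b_j]$ for its start time, a service time $\Delta_j>0$ and a reward $w_j$. For an integer $\lambda\ge1$ and some $W\ge0$, and after scaling the rewards, we assume that every $j$ satisfies
\begin{equation}\label{eq:assume}
W\le b_j-a_j\le\lambda W,\qquad \Delta_j\le w_j\le\lambda\Delta_j .
\end{equation}

\textbf{Problem Statement II (P2):} \textit{Given an instance satisfying \eqref{eq:assume}, maximize the total reward of the captured intruders, each counted once.}

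Problem \textbf{P1} is a special case of \textbf{P2} with $M=\lambda=1$. Positions, times and rewards are rational numbers written in binary.

We may assume that all positions and times in the input are integers, that the $x_j$ are distinct, and that $W>0$. To see this, clear denominators, multiply positions and times by $2N^2+1$, add $j$ to each $x_j$, and add $N^2$ to each $b_j$. An order of captures is feasible exactly when certain inequalities hold. Each says that an $a_i$, or the initial time, plus the subsequent service and travel times is at most a $b_j$. The perturbation changes such a sum by at most $N^2$, so each inequality keeps its truth value. Condition \eqref{eq:assume} is preserved after adjusting $W$ and rescaling the rewards.

\begin{definition}[Tour]
A \emph{tour} $P$ on $[\alpha,\beta]$ consists of a continuous piecewise linear path $\phi:[\alpha,\beta]\to\mathbb{R}$ with slopes in $[-1,1]$ and a set of intruders with start times $s_j$. The \emph{services} $[s_j,s_j+\Delta_j]$ lie in $[\alpha,\beta]$ and have disjoint interiors, and $\phi=x_j$ during the service of $j$. The tour is \emph{feasible} if each $s_j$ lies in its window.
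\end{definition}

We cut tours into \emph{subtours} only at times that are not interior to a service. The \emph{image} of $P$ is $\phi([\alpha,\beta])$, and $\delta(P)$ is its length. The \emph{work} $S(P)$ is the total service time of $P$, and its \emph{excess} is
\[
e(P)=\beta-\alpha-|\phi(\beta)-\phi(\alpha)|.
\]
We have $e(P)\ge S(P)$, and cutting a tour never increases the total excess. The tour is \emph{monotone} if $\phi$ is. It is a \emph{loop} with \emph{base} $y$ if $\phi(\alpha)=\phi(\beta)=y$.

\section{Structure of Near-Optimal Tours}\label{sec:structure}
Fix an integer $k\ge5$. During a period of length $W$, each intruder is constrained by only one end of its window. In this section we therefore ignore windows, and assume that each intruder is labeled either \emph{advanceable} or \emph{deferrable}.

\begin{definition}[Revision]
A \emph{revision} of $P$ is a tour with the same time interval and the same initial and final positions, whose image and set of intruders are contained in those of $P$. Its advanceable intruders start no later than in $P$, and its deferrable intruders start no earlier. Its \emph{loss} is the work of the intruders that it omits.
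\end{definition}

Revising disjoint subtours of $P$ gives a revision of $P$. Our goal is to find a revision with small loss and a simple form.

\subsection{Simple tours}
A \emph{hop} is the line segment joining the positions of two consecutively served intruders. A tour is \emph{$c$-sparse} if every closed interval $I$ satisfies
\begin{equation}\label{eq:sparse}
\sum_{\text{hops $h$ with an endpoint in }I}|h\cap I|\le c|I|,
\end{equation}
where $|\cdot|$ denotes length.

A \emph{junction} of a concatenation of tours is a time at which one tour ends and the next begins. The concatenation is \emph{ordered} if the positions at its junctions form a monotone sequence. Nothing is required of its initial and final positions. A monotone tour has \emph{depth} $0$, and an ordered concatenation of tours of depth at most $d$ has depth at most $d+1$.

\begin{definition}[Simple Tour]
A tour is \emph{$d$-simple} if it has depth at most $d$ and is $15^d$-sparse.
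\end{definition}

Sparsity will bound the number of runs in a sector, and depth will bound the number of candidate start times. Monotone tours are $0$-simple.

A \emph{chain} is an ordered concatenation in which no point lies in the images of more than five of the tours. Every concatenation of at most three tours is a chain. A chain remains a chain when its members are revised.

\begin{lemma}\label{lem:chain}
A chain of $d$-simple tours is $(d+1)$-simple. Hence any concatenation of $q$ such tours is $(d+q-1)$-simple.
\end{lemma}
\begin{proof}
Only sparsity needs proof. Let $I_i$ be the intersection of $I$ with the image of the $i$th tour, so that $\sum_i|I_i|\le5|I|$. Hops within that tour contribute at most $15^d|I_i|$ to \eqref{eq:sparse}. A hop from tour $i$ to a later tour $i'$ is covered by the images of tours $i,\dots,i'$, and each image is used by at most two such hops. The total is at most $(5\cdot15^d+10)|I|\le15^{d+1}|I|$.\qed
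\end{proof}

\begin{lemma}\label{lem:loops}
Every tour can be cut into a chain in which loops carry at least half of the work.
\end{lemma}
\begin{proof}
For each intruder, take the closed time interval from the first to the last visit of its position. This interval defines a loop that contains the intruder's service. Choose a minimal subfamily covering the midpoints of all services, and sort it by left endpoint. By minimality, its odd-numbered members are pairwise disjoint, and so are its even-numbered members. A member that contains the midpoint of a service contains the whole service. One of the two classes therefore carries at least half of the work. Cut out the loops of that class, and let $y_1,\dots,y_q$ be their bases in time order.

The point $y_i$ is visited only during the $i$th loop. Thus the subtour from $y_i$ to $y_{i+1}$ avoids $y_{i-1}$, and the subtour from $y_{i-1}$ to $y_i$ avoids $y_{i+1}$. So $y_i$ lies between its neighbors, and the concatenation is ordered. For the same reason, the image of the subtour from $y_i$ to $y_{i+1}$ is the segment between these points, and the image of a loop contains no other base. Apart from the initial and final subtours, a point therefore lies in at most three images.\qed
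\end{proof}

\subsection{Tours with small excess}
We start with tours that spend much longer serving intruders than they need to cross their image.

\begin{lemma}\label{lem:dense}
Let $P$ have work $S$. If $\delta(P)\le S/(5k^2)$ and every service lasts at most $S/k$, then $P$ has a $4k$-simple revision with loss at most $8S/k$.
\end{lemma}
\begin{proof}
Put $h=S/k$ and $\delta=\delta(P)$, so that $(4k+1)\delta\le h$. List the advanceable intruders in order of service. Delete the shortest prefix with work at least $3h$, or the whole list if there is no such prefix. Divide the rest into at most $k$ consecutive groups of work at most $2h$, closing a group as soon as its work reaches $h$. Starting at time $\alpha$, serve the groups in order, each in one sweep from left to right, at full speed and without waiting.

Consider an intruder whose group is preceded by groups of total work $V$. Its old start time is at least $\alpha+3h+V$. Its new start time is at most $\alpha+V+2h+2k\delta$, which is no larger.

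Treat the deferrable intruders in the same way in reversed time, starting from $\beta$, and join the two parts by a monotone move. The total travel is at most $(4k+1)\delta\le h$, and the deleted work is between $h$ and $8h$. Hence everything fits in $[\alpha,\beta]$. The result consists of at most $4k+1$ monotone tours.\qed
\end{proof}

\begin{lemma}\label{lem:tight}
Let $P$ have work $S$. If $e(P)\le kS$, then $P$ has a $21k^4$-simple revision with loss at most $9S/k$.
\end{lemma}
\begin{proof}
We maintain a family of \emph{active} subtours, initially $\{P\}$. In one round, cut every active tour by Lemma~\ref{lem:loops}. Then apply to each resulting loop $Q$ the first of the following rules that fits.
\begin{enumerate}
\item If some service lasts more than $S(Q)/k$, cut out that service and retire it.
\item If $\delta(Q)\le S(Q)/(5k^2)$, revise $Q$ by Lemma~\ref{lem:dense} and retire it.
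\item Cut $Q$ at the first time at which it is farthest from its base.
\end{enumerate}
All subtours that are not retired remain active. The three rules reduce the total active excess by at least $S(Q)/k$, $S(Q)$ and $\delta(Q)$, respectively. In each case the reduction is at least $S(Q)/(5k^2)$.

While the active work exceeds $S/k$, a round therefore reduces the active excess by at least $S/(10k^3)$. Within $10k^4$ rounds the active work is at most $S/k$. We then replace each active tour by a monotone tour without services. The total loss is at most $8S/k+S/k$. Each round adds two levels of chains, so the result is $(20k^4+4k)$-simple by Lemma~\ref{lem:chain}.\qed
\end{proof}

\subsection{General tours}
When the excess is large, we will serve advanceable intruders at their first visit and deferrable intruders at their last. The next lemma makes such an order sparse. It concerns untimed piecewise linear paths that start at $0$. The \emph{arrival length} of a point is the distance travelled before its first visit. An \emph{excursion} is a portion of the path that leaves $0$ and ends at the next return to $0$. Its \emph{height} is its largest distance from $0$. A \emph{trip} is an excursion that goes straight out and straight back.

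\begin{lemma}\label{lem:spiral}
Let $\Gamma$ be a path from $0$ to $0$ within a closed interval $J$, and suppose it visits a set of intruders of work $S$. One can delete intruders of work at most $S/k$ and replace $\Gamma$ by a sequence of trips within $J$ so that neither the total length nor the arrival length of any remaining intruder increases. Moreover, the order of first visits to the remaining intruders is $(64k+81)$-sparse.
\end{lemma}
\begin{proof}
Replace each excursion by the trip of the same height on the same side. Then \emph{prune} the path, by removing each trip that goes no farther than some earlier trip on its side. No arrival length increases, and the heights now increase on each side. Call these trips \emph{old}. Assign each intruder not located at $0$ to the first trip that reaches it.

On each side, group the trips into consecutive quadruples, leaving at most three over. Select every $k$th quadruple, using the offset with the least assigned work, and delete the intruders assigned to the selected quadruples. Let $h$ be the least height in a selected quadruple, and choose the integer $i$ with $h<2^i\le2h$. Remove the four trips. In place of the last one, insert a pair of trips to $2^i$ and $-2^i$, truncated to $J$. This removes length at least $8h$ and inserts at most $8h$, so no surviving old trip is delayed. After doing this for every selected quadruple, prune again.

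It remains to prove sparsity. Let $y$ be a power of two, with any integer exponent. Let $\Gamma_y$ be the shortest initial sequence of trips that covers $J\cap[-2y,2y]$, or the whole path if there is none. We claim that $\Gamma_y$ has at most $n_0=8k+10$ trips of height at least $y$. On each side, the first $4k+3$ old trips of such height include a selected quadruple, whose inserted pair covers $J\cap[-2y,2y]$. Thus $\Gamma_y$ has at most $8k+6$ such old trips. Pruning leaves at most two inserted trips with $2^i=y$, and $\Gamma_y$ ends no later than the first pair with $2^i\ge2y$. This proves the claim. Pruning also leaves no trip of height at most $2y$ after $\Gamma_y$. Hence the whole path has at most $n_0$ trips with height in $[y,2y)$.

Given an interval $I$ of positive length, choose $y$ with $y<\max_{x\in I}|x|\le2y$. At most $2n_0$ trips of $\Gamma_y$ have height at least $y/2$, and together they travel at most $4n_0|I|$ inside $I$. The lower trips have total length at most $2n_0y$, and they meet $I$ only if $|I|>y/2$. So $\Gamma_y$ travels at most $8n_0|I|$ inside $I$. Every intruder in $I$ is reached by $\Gamma_y$. Therefore, with at most one exception, the hops with an endpoint in $I$ are covered by disjoint portions of $\Gamma_y$. The sum in \eqref{eq:sparse} is at most $(8n_0+1)|I|$.\qed
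\end{proof}

We do not need to simplify a whole loop at once. A fixed fraction suffices, as long as the loss is small relative to that fraction.

\begin{lemma}\label{lem:progress}
Every loop $Q$ with positive work has a subtour $R$ such that $S(R)\ge S(Q)/k^2$ and $R$ has a $21k^4$-simple revision with loss at most $9S(R)/k$.
\end{lemma}
\begin{proof}
Translate the base to $0$. If some excursion of $Q$ has work greater than $S(Q)/k$, let $P$ be that excursion. Otherwise let $P=Q$. Write $[\alpha,\beta]$ for the time interval of $P$, and put $S=S(P)\ge S(Q)/k$.

If a service of $P$ lasts more than $S/k$, take that service as $R$. Otherwise, let the \emph{head} and \emph{tail} be the shortest initial and final subtours of $P$ with work at least $S/k$. Each has work less than $2S/k$, so they are disjoint. If one of them has excess at most $S$, take it as $R$ and apply Lemma~\ref{lem:tight}.

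Now suppose that both have excess greater than $S$. We take $R=P$ and delete the intruders of the head and tail. Let $\Gamma$ be the untimed path of $P$ with the head and tail replaced by straight moves, and let $\ell$ be its length. Let $u_j$ be the distance along $\Gamma$ at which $P$ serves a remaining intruder $j$. The two excess bounds give $\ell+2S\le\beta-\alpha$ and
\begin{equation}\label{eq:slack}
s_j\ge\alpha+u_j+S,\qquad s_j+\Delta_j\le\beta-(\ell-u_j)-S .
\end{equation}

We will construct paths $\Gamma_1$ and $\Gamma_2$ in the image of $P$ that start at $0$, end at a common point, and have total length at most $\ell$. Each retained advanceable $j$ will have arrival length at most $u_j$ on $\Gamma_1$. Each retained deferrable $j$ will have arrival length at most $\ell-u_j$ on $\Gamma_2$.

Such paths give a revision as follows. Follow $\Gamma_1$ at full speed from time $\alpha$, serving the advanceable intruders at their first visits. Do the same with $\Gamma_2$ and the deferrable intruders in reversed time from $\beta$, and wait between the two phases. The phases last at most $\ell+S$ in total. The services within a phase last at most $S$, so \eqref{eq:slack} shows that every intruder moves in its permitted direction. There are two cases.

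\textbf{Case 1 ($P$ is an excursion):} Let both paths go straight from $0$ to the farthest point of $\Gamma$. The requirements hold because $|x_j|\le\min\{u_j,\ell-u_j\}$. The revision is $1$-simple and its loss is at most $4S/k$.

\textbf{Case 2 (each excursion has work at most $S/k$):} The intruders on an excursion of $\Gamma$ come from a single excursion of $P$. Remove the four highest excursions of $\Gamma$ and delete their intruders, first adding empty excursions of height zero if there are fewer than four. Let $H$ be the least of the four heights. All remaining intruders lie in $[-H,H]$. Let $u^*$ be the distance along the original $\Gamma$ at which the second removed excursion ends.

Let $\Gamma_1$ consist of the remaining excursions before $u^*$, followed by trips to $H$ and $-H$, truncated to the image of $P$. The two removed excursions had total length at least $4H$, so $\Gamma_1$ has length at most $u^*$. An intruder with $u_j\le u^*$ is reached within distance $u_j$. Every other intruder is reached within distance $u^*<u_j$. Construct $\Gamma_2$ in the same way from the reversal of the part of $\Gamma$ after $u^*$.

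Finally, apply Lemma~\ref{lem:spiral} to $\Gamma_1$ with the advanceable intruders and to $\Gamma_2$ with the deferrable ones. Each phase then has depth at most $2$ and is $(64k+81)$-sparse, so it is $k$-simple. The revision is $(k+1)$-simple, and its loss is at most $(4+4+1)S/k$.\qed
\end{proof}

\begin{theorem}\label{thm:structure}
Every tour $P$, with any labeling, has a $22k^4$-simple revision with loss at most $10S(P)/k$.
\end{theorem}
\begin{proof}
Start with $P$ active. In each round, cut every active tour by Lemma~\ref{lem:loops}. From each resulting loop, cut out the subtour given by Lemma~\ref{lem:progress}, revise it and retire it. A round retires at least a fraction $1/(2k^2)$ of the active work. After $\lceil2k^2\ln k\rceil$ rounds the active work is at most $S(P)/k$, and we replace the active tours by monotone tours without services. The retired subtours are disjoint, so together they lose at most $9S(P)/k$. Each round adds two levels of chains, and $2\lceil2k^2\ln k\rceil\le k^4$.\qed
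\end{proof}

\section{Approximation Scheme for \textbf{P1} and \textbf{P2}}\label{sec:algorithm}
We first restrict the start times, and then describe and analyze the algorithm. Given $\epsilon\in(0,1)$, set
\begin{align*}
k&=\lceil\lambda(\lambda+13)/\epsilon\rceil, & d&=23k^4,\\
L&=60k(d+2)^2, & U&=M(15^d+1).
\end{align*}

\subsection{Candidate start times}
Let $T=\max\{1,\max_j(b_j+\Delta_j)\}$. Let $X$ consist of $0$, the initial positions, all $x_j$, $a_j$ and $\Delta_j$, and the negatives of these numbers. Let $G$ be the set of integers
\[
\xi_1+\dots+\xi_L+q\,2^\nu ,
\]
where each $\xi_i\in X$, and $q,\nu$ are integers with $0\le q\le8N^2$ and $1\le2^\nu\le T$. For fixed $k$, this set has polynomial size.

\begin{lemma}[{\cite[Corollary 4.1]{asinowski}}]\label{lem:color}
Every finite set of points in the plane can be colored with $\kappa$ colors so that each region $[p,p']\times(-\infty,y]$ containing at least $3\kappa-2$ of the points contains all $\kappa$ colors.
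\end{lemma}

We use this result to delete subtours whose excess pays for rounding at every scale.

\begin{lemma}\label{lem:grid}
Let $P$ be a feasible tour within $[0,T]$ of depth at most $d$. One can delete intruders of work at most $S(P)/k$ so that the survivors, renumbered $1,\dots,m$ in order of service, have the following property. If $t_1\in[a_1,s_1]$ is a sum of two elements of $X$, then there are $t_l\in G\cap[a_l,s_l]$, for $2\le l\le m$, such that
\[
t_l\ge t_{l-1}+\Delta_{l-1}+|x_l-x_{l-1}| .
\]
\end{lemma}
\begin{proof}
Represent $P$ by a tree of subtours with levels $0,\dots,d+1$. Each level partitions $P$, each internal node is an ordered concatenation of its children, and each leaf is monotone and has at most one service. We allow nodes with a single child and discard nodes of zero duration.

On each level, represent the $p$th node $Q$ by the point $(p,-e(Q))$, and apply Lemma~\ref{lem:color} with $\kappa=(d+2)k$. \emph{Mark} the nodes of the color with the least work, and delete their intruders. Over all levels, the deleted work is at most $S(P)/k$.

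For survivors $i\le l$, put
\[
D(i,l)=\sum_{p=i}^{l-1}\big(\Delta_p+|x_{p+1}-x_p|\big).
\]
Let $g(i,l)$ be the largest excess of a marked node contained in $[s_i,s_l]$, or $0$ if there is none. Such a node lies between two consecutive surviving services, so the triangle inequality gives
\begin{equation}\label{eq:gain}
s_l-s_i\ge D(i,l)+g(i,l).
\end{equation}

\emph{Claim.} For $i<l$ and $g=g(i,l)$, the number $D(i,l)$ is a sum of at most $L-2$ elements of $X$ and a remainder in $[0,3Ng]$.

Call a node \emph{exposed} if it overlaps $[s_i,s_l]$ in positive length and either extends outside this interval or has excess greater than $g$. On each level, at most two exposed nodes extend outside. The others are exactly the points in a region of the form in Lemma~\ref{lem:color}, and none of them is marked. Each level therefore has at most $3\kappa$ exposed nodes. The root is exposed because it contains the service of $l$.

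Divide $[s_i,s_l]$ at both ends, and at the first and last junction, of every exposed node. This gives at most $12\kappa(d+2)+1$ parts. We show that on each part, $\phi$ or $-\phi$ never falls more than $g$ below an earlier value. Consider the deepest exposed node containing the part. If it is a leaf, the path is monotone. Otherwise, no child overlapping the part is exposed, since an exposed child would contain the part. These children thus have excess at most $g$. Either there is only one of them, or they all lie between the first and last junction. In both cases their endpoint positions form a monotone sequence, say a nondecreasing one. Each child then travels at most $g/2$ to the left, and stays within $g/2$ of the segment between its endpoints. This gives the required bound.

Group $x_i,\dots,x_l$ according to the parts containing their start times. Within a group, the total hop length is plus or minus the difference of the end positions, plus twice the length of the backward hops. Each backward hop has length at most $g$. Including the hops between groups, the travel in $D(i,l)$ is thus a sum of at most four elements of $X$ per part and a remainder in $[0,2Ng]$. A service time in $D(i,l)$ that exceeds $g$ belongs to an exposed leaf, so there are at most $3\kappa$ of them. The other service times total at most $Ng$. Since $48\kappa(d+2)+4+3\kappa\le L-2$, the claim follows.

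We now define the times in order. Call index $1$ an \emph{anchor}. For $l>1$, let $z=t_{l-1}+D(l-1,l)$. If $z\le a_l$, set $t_l=a_l$ and call $l$ an anchor. Otherwise let $t_l$ be the least element of $G$ that is at least $z$. We prove by induction that $t_l$ exists and that, for the last anchor $i\le l$,
\begin{equation}\label{eq:round}
0\le t_l-t_i-D(i,l)\le(l-i)\,g(i,l)/N .
\end{equation}
This is clear for anchors. Otherwise put $g=g(i,l)$, and note that $g\ge g(i,l-1)$. By the claim and the induction hypothesis, $z$ is a sum of $L$ elements of $X$ and an integer $\eta\in[0,(3N+1)g]$. Let $2^\nu$ be the largest power of two not exceeding $\max\{1,g/N\}$. Rounding $\eta$ up to a multiple $q2^\nu$ adds at most $2^\nu-1\le g/N$. Also $q\le8N^2$, because $2^\nu>g/(2N)$. This proves existence and \eqref{eq:round}.

Finally, $t_i\le s_i$ for every anchor $i$, so \eqref{eq:gain} and \eqref{eq:round} give $t_l\le s_l$.\qed
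\end{proof}

\subsection{Merge Adjacent Sectors (MAS)}
\emph{Period} $i$ is the time interval $[iW,(i+1)W)$. The \emph{class} of intruder $j$ is $i_j=\lfloor a_j/W\rfloor$. For an offset $o\in\{0,\dots,k-1\}$, its \emph{block} is $\lfloor(i_j-o)/k\rfloor$. List all intruders by block, and within a block by position. A \emph{sector} is a set of intruders that are consecutive in this list.

A \emph{fragment} is a nonempty sequence of distinct intruders with start times $t_j\in G\cap[a_j,b_j]$, such that
\begin{equation}\label{eq:join}
t_{j'}\ge t_j+\Delta_j+|x_{j'}-x_j|
\end{equation}
whenever $j'$ directly follows $j$. Its \emph{signature} consists of its first and last intruders and their start times. Whether two fragments on disjoint sets of intruders can be joined depends only on their signatures.

Algorithm~\ref{alg:mas} stores, for each sector, collections of at most $U$ disjoint fragments on the intruders of that sector. Among collections with the same set of signatures, it keeps only one of largest reward.

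\begin{algorithm}[t]
\DontPrintSemicolon
\For{each offset $o$}{
 For each one-intruder sector, store the empty collection and every single fragment\;
 \For{each larger sector $Z$, in order of size}{
  \For{each split of $Z$ into two sectors and each pair of collections stored for them}{
   Join their fragments, in every way allowed by \eqref{eq:join}, into at most $U$ fragments\;
   Store the results for $Z$\;
  }
 }
}
Return the best collection stored for a full list whose fragments can be given to distinct turrets, each able to reach its first intruder on time\;
\caption{Merge Adjacent Sectors}\label{alg:mas}
\end{algorithm}

A \emph{sector tree} is a binary tree obtained by repeatedly splitting the full list into two sectors until only single intruders remain. Given a solution, a \emph{run} of a sector is a maximal sequence of intruders of that sector served consecutively by one turret. Let $\mathrm{OPT}$ denote the optimal reward.

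\begin{proposition}\label{prop:exists}
There exist an offset, a sector tree and a feasible solution of reward at least $(1-\epsilon)\mathrm{OPT}$ such that all start times lie in $G$ and every sector of the tree has at most $U$ runs.
\end{proposition}
\begin{proof}
We modify an optimal solution. By \eqref{eq:assume}, its total work $S^*$ is at most $\mathrm{OPT}$.

\textbf{Step 1 (separating the blocks):} Delete the intruders with $(i_j-o)\bmod k\ge k-\lambda$. For some offset, this loses work at most $\lambda S^*/k$. Intruder $j$ can start only in periods $i_j,\dots,i_j+\lambda$. Hence the remaining intruders of block $b$ can start only in periods $o+bk,\dots,o+bk+k-1$.

\textbf{Step 2 (simplifying each period):} Fix a turret and a period $i$ in which it starts a service. Consider its subtour from the first to the last start time in that period. Label an intruder of this subtour advanceable if $a_j\le iW$, and deferrable otherwise. In the second case $b_j>(i+1)W$. Since the subtour lies within the period, each of its revisions is feasible. Revise it by Theorem~\ref{thm:structure}.

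After the subtour, the turret performs the last service of the period and then moves to its next such subtour, if there is one. We make this move monotone. The revised subtour, this service and this move together form a \emph{stage}. The turret's initial move, also made monotone, is one more stage. Every stage is $(22k^4+1)$-simple. Over all turrets and periods, this step loses work at most $10S^*/k$.

\textbf{Step 3 (building the tree):} First split the list along block boundaries. Each turret serves the blocks in order, so a union of consecutive blocks has at most $M$ runs.

Now fix a block. Each turret serves it in at most $k$ consecutive stages, which form a $d$-simple tour. Taken together, the hops of these tours satisfy \eqref{eq:sparse} with $c=M15^d$. We split the block recursively and maintain the following property: at most $c$ of these hops join the current sector to an intruder on its left, and at most $c$ join it to an intruder on its right. The whole block has this property.

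Let $I$ be the interval spanned by a sector with at least two intruders. By \eqref{eq:sparse} and averaging, some gap between consecutive positions of the sector is crossed by at most $c$ hops with an endpoint in $I$. Splitting at this gap preserves the property for both parts. Each end of a run corresponds to a hop with exactly one endpoint in the sector, or to an end of one of the $M$ tours. Every sector therefore has at most $c+M=U$ runs. Later deletions cannot increase this number.

\textbf{Step 4 (rounding the times):} Fix a turret, and group its stages into \emph{chunks} of $\lambda+2$ consecutive stages, the last possibly smaller. Stages other than the initial one begin in distinct periods. So every chunk except the last has duration at least $\lambda W$. Give each chunk the direction of its displacement, counting zero as rightward. A \emph{reversal} is a pair of consecutive chunks with different directions, neither of which is last. Its displacement is at most the longer of their durations in absolute value, so its excess is at least $\lambda W$.

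Delete the intruders of every $k$th reversal, using the offset with the least work. Each chunk lies in at most two reversals, so this loses at most a fraction $2/k$ of the work. Each maximal subtour outside the deleted reversals consists of at most $k$ sequences of equally directed chunks, and possibly the last chunk. Its depth is at most $22k^4+\lambda+k+3\le d$. Apply Lemma~\ref{lem:grid} to each of these subtours.

We must choose the time of the first survivor $j$ in each subtour. If $j$ is the turret's first survivor overall, use the larger of $a_j$ and the distance from the initial position to $x_j$. Otherwise use $a_j$. This is valid because a deleted reversal separates $j$ from the preceding survivor $p$, so
\[
a_j\ge s_j-\lambda W\ge s_p+\Delta_p+|x_j-x_p|,
\]
and the new start time of $p$ is at most $s_p$. The solution is now feasible, its order of service is unchanged, and its start times lie in $G$.

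The total work lost is at most $(\lambda+10+2+1)S^*/k$. By \eqref{eq:assume}, the reward lost is at most $\lambda(\lambda+13)\mathrm{OPT}/k\le\epsilon\,\mathrm{OPT}$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
For fixed $M$, $\lambda$ and $\epsilon\in(0,1)$, Algorithm MAS runs in polynomial time and returns a feasible solution of \textbf{P2} with reward at least $(1-\epsilon)\mathrm{OPT}$. In particular, \textbf{P1} has a polynomial time approximation scheme when all of $\theta,\rho,r,v,\omega,\Delta$ and $N$ are part of the input.
\end{theorem}
\begin{proof}
The two parts of a split are disjoint, so no stored collection uses an intruder twice. All windows and travel times are checked. The output is therefore feasible.

Take the offset, tree and solution of Proposition~\ref{prop:exists}. The runs of a sector in the tree are at most $U$ fragments, and they arise by joining the runs of its two children. By induction from the leaves, the algorithm stores for this sector a collection with the same signatures and at least the same reward. At the root, the runs are the complete routes of the turrets, so the stored collection passes the final test.

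There are $O(kN^3)$ splits, and $(N|G|)^{O(U)}$ pairs of collections per split. The number of ways to join a pair depends only on $U$. For an input of $n$ bits, the running time is $n^{O(UL)}=n^{M2^{O(k^4)}}$.\qed
\end{proof}

\section{Fundamental Limit for \textbf{P1}}\label{sec:limit}
We finish by showing that Theorem~\ref{thm:main} cannot be made exact. The reduction forces an order by using large groups of identical requests, as in \cite{chan}. It then forces capacity constraints to be tight, as in hardness proofs for unsplittable flow \cite{bonsma}.

\begin{theorem}\label{thm:hard}
Deciding whether all intruders can be captured in \textbf{P1} is strongly NP-hard, even when $r=1$. Hence \textbf{P1} has no fully polynomial time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}
\begin{proof}
We reduce from deciding whether a graph on $\{1,\dots,n\}$, with at least one edge, has an independent set of size $K\le n$. Let $E_1,\dots,E_m$ list its edges with an empty set after each edge. Put
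\begin{gather*}
C=\{n+1,\dots,m(n+1)\},\qquad \Lambda=n|C|+1,\\
F=(m+1)(n+1),\qquad Q=2K+1 .
\end{gather*}
Let $p_0=0,p_1,\dots,p_F$ move back and forth between $0$ and $(n+1)\Lambda$ in steps of length $\Lambda$, making sweeps $0,\dots,m$. Let $\tau(i,j)$ be the step at which sweep $i$ reaches $j\Lambda$. There are two kinds of groups of intruders.
\begin{itemize}
\item For $1\le t\le F$, \emph{post} $t$ has $Q+1$ intruders at $p_t$.
\item For $1\le i\le m$ and $1\le j\le n$, \emph{squad} $(i,j)$ has three intruders if $j\in E_i$ and two otherwise. Its \emph{span} is $\{\tau(i-1,j),\dots,\tau(i,j)-1\}$. Let $c_{ij}\ge1$ count the elements of $C$ in its span. The squad lies at distance $c_{ij}$ beyond $j\Lambda$ in the direction of sweep $i$.
\end{itemize}
For each $j$, every $t\in C$ lies in exactly one span, so $\sum c_{ij}=n|C|$.

List the posts in order, with squad $(i,j)$ immediately before post $\tau(i,j)$. Put $B=F\Lambda+2(n-K)|C|$ and $\Delta=B+1$. Give the $l$th of the $N$ listed intruders the latest start time
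\[
b_l=(\min\{l+Q,N\}-1)\Delta+B .
\]
To obtain an instance of \textbf{P1}, fix any $\theta$ and $\rho$, start the turret at heading $-\theta$, and measure positions from there. Take $r=1$, $\omega=2\theta/((n+1)\Lambda)$, $v=(1-\rho)/((N+1)\Delta)$ and $z_l=\rho+v(b_l+\Delta)$. Then all $a_l$ are negative, and all positions and times are polynomially bounded integers. Since $\Delta>B$, an order of all intruders is feasible exactly when its travel is at most $B$ and, for every $l$, the $l$th listed intruder is among the first $l+Q$ served.

Suppose that $A$ is an independent set of size $K$. Visit the posts in order, serving each group in list order. For $j\in A$, serve squad $(i,j)$ on the way to post $\tau(i-1,j)$, at no extra travel. For $j\notin A$, serve it just before post $\tau(i,j)$, with a detour of length $2c_{ij}$. The travel is $B$. An intruder served in step $t$ is preceded by later-listed intruders only from squads with $j\in A$ whose span contains $t$. These $K$ squads use at most two consecutive values of $i$, so at most one has three members. They contain at most $Q$ intruders, and the order is feasible.

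Conversely, take a feasible order of all intruders, and let $f_t$ be the last intruder served from post $t$. A post has $Q+1$ members, so everything listed before post $t$ is served before $f_t$. It follows that at most $Q$ intruders listed after post $t$ precede $f_t$. Call squad $(i,j)$ \emph{early} if all its members precede $f_{\tau(i-1,j)}$. For each $t$, the early squads whose span contains $t$ have at most $Q$ members in total, so there are at most $K$ of them.

Let \emph{leg} $t$ be the route from $f_{t-1}$ to $f_t$, where $f_0$ denotes the start. Each leg has length at least $\Lambda$. A squad $(i,j)$ that is not early is visited on a leg $t$ with $\tau(i-1,j)<t\le\tau(i,j)$. The squad and the segment from $p_{t-1}$ to $p_t$ lie on opposite sides of $j\Lambda$. Since $B<(F+2)\Lambda$, this segment must have $j\Lambda$ as an endpoint, and the leg overshoots that endpoint by at least $c_{ij}$. Each end of each leg is charged in this way by at most one squad. Hence the values $c_{ij}$ of the squads that are not early sum to at most $(n-K)|C|$, and those of the early squads sum to at least $K|C|$.

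Every $t\in C$ therefore lies in the spans of exactly $K$ early squads. For $1\le i<m$, comparing $t=\tau(i,j)-1$ with $t=\tau(i,j)$ shows that $(i,j)$ is early exactly when $(i+1,j)$ is. So the early squads are those with $j$ in some set $A$ of size $K$. At $t=i(n+1)$ we obtain $2K+|A\cap E_i|\le Q$. Thus $A$ is independent.

A fully polynomial scheme with $\epsilon=1/(N+1)$ would solve \textbf{P1} exactly, which proves the last assertion.\qed
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conc}
This work showed that offline defense by a turret with finite range and positive service time has a polynomial time approximation scheme, and has no fully polynomial one unless $\mathrm{P}=\mathrm{NP}$. The scheme keeps every constraint of the model. It applies to a fixed number of identical turrets and to all intruders satisfying \eqref{eq:assume} with $\lambda$ fixed.

The exponent of our running time is exponential in a power of $1/\epsilon$, and it is natural to ask whether time $f(\epsilon)n^{O(1)}$ is possible. Our proof also does not cover unrestricted rewards, a number of turrets that grows with the input, or a turret that can rotate through complete circles.

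\end{document}
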